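\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathfrak H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\cJ}{\mathcal J}
\newcommand{\one}{\mathbf 1}
\newcommand{\fa}{f_{\mathrm{ar}}}
\newcommand{\fg}{f_{\mathrm{geo}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dto}{\stackrel{d}{\to}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal inference with periodic mean]{Optimal inference for non-ergodic Ornstein-Uhlenbeck type processes with periodic mean and Gaussian noise}
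\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study drift estimation for $dX_t=(L(t)+\alpha X_t)dt+dG_t$, with $\alpha>0$ and periodic $L$, from a continuous record on $[0,n]$. When $G$ is a fractional Brownian motion with $H>1/2$, Shevchenko and Woerner showed that least squares recovers the coefficients of $L$ at rate $n^{1-H}$ and $\alpha$ at rate $e^{\alpha n}$. We determine the best possible rates and limit laws for every $H\in(0,1)$, and more generally for a class of Gaussian noises with stationary increments, and show that maximum likelihood attains them. If $H>1/2$ and the basis functions do not span the constants, the rate improves to $\sqrt n$ for all coefficients. For fractional noise the Cauchy type limit for $\alpha$ shrinks by the factor $\sqrt{\sin \pi H}$. We also prove a non-degenerate limit theorem for least squares and characterise when its rates are optimal. For maximum likelihood the number of basis functions may grow subexponentially, so that $\alpha$ is estimated efficiently without a parametric model for $L$.
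\end{abstract}
\maketitle

\section{Introduction}
A standard model for a seasonal quantity subject to correlated noise is
\[dX_t=(L(t)+\alpha X_t)\,dt+\sigma\, dB^H_t,\qquad L=\sum_{i=1}^p\mu_i\phi_i,\]
where $B^H$ is a fractional Brownian motion (fBm) and the $\phi_i$ are known orthonormal $1$-periodic functions. In the ergodic case $\alpha<0$, estimation of $(\mu,\alpha)$ from a path on $[0,n]$ was studied in \cite{DFK} for $H=\frac12$ and in \cite{DFW,BESV} for $H>\frac12$.

In the non-ergodic case $\alpha>0$, the least squares estimator for $L\equiv0$ was analysed in \cite{BESO}, and for more general Gaussian noise in \cite{EEO}. Shevchenko and Woerner \cite{SW} treated a periodic mean for $H>\frac12$. Their main theorem states that $(n^{1-H}(\hat\mu-\mu),e^{\alpha n}(\hat\alpha-\alpha))$ converges to a Gaussian vector and an independent ratio of Gaussian variables. The Gaussian vector has covariance $\sigma^2mm^T$, where $m_i=\int_0^1\phi_i$, which has rank at most one. For coordinates with $m_i=0$ they obtain the rate $\sqrt n$. Belfadli, Es-Sebaiy and Farah \cite{BEF} studied least squares in the same model for $H\in[\frac12,1)$.

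The maximum likelihood estimator (MLE) has been studied in the non-ergodic fractional model when $L$ is constant. Tanaka \cite{Tan} found the factor $\sqrt{\sin\pi H}$ in the limit law for $L\equiv0$. Tanaka, Xiao and Yu \cite{TXY} treated constant $L$ for all $H$, and Lohvinenko and Ralchenko \cite{LR} obtained the joint limit for $H>\frac12$ and any initial value. For non-constant periodic $L$, $\alpha>0$ and $H\ne\frac12$ we know of no limit theorem for the MLE and no lower bound.

Here we find the optimal form of the theorem of \cite{SW}. We allow every $H\in(0,1)$, and we replace $\sigma B^H$ by a Gaussian process with stationary increments whose spectral density $f$ behaves like a power at zero and at infinity. The information about $\mu$ turns out to be a sum of two terms,
\[J_n=nJ+\frac{n^{2-2H}}{\sigma^2\lambda_H}\,mm^T,\]
with an explicit matrix $J$ and constant $\lambda_H$. The MLE has asymptotic covariance $J_n^{-1}$ (Theorem \ref{th:ml}), and no estimator does better in the local minimax sense (Theorem \ref{th:opt}). For least squares it is the variances, of orders $n^{-1}$ and $n^{2H-2}$, that add up (Theorem \ref{th:ls}). Consequently least squares loses a factor $n^{|2H-1|}$ in variance in the direction $m$, unless $m=0$ or the $\phi_i$ span the constants (Corollary \ref{cor:comp}). For $\alpha$, the limit laws of the two estimators are governed by an arithmetic and a geometric mean of $f$. Our estimates are uniform over periodic functions, so Theorem \ref{th:ml} also covers $p=e^{o(n)}$ and nonparametric $L$. Basis functions too rough for a likelihood to exist are dealt with in Proposition \ref{prop:sing}.

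Several ideas are borrowed. Sorting regressors by the location of their spectral mass goes back to Grenander and Rosenblatt \cite{GR}. For discrete time regression with deterministic regressors and long memory errors, least squares was compared with the best linear estimator by Adenstedt \cite{Ad} and Yajima \cite{Ya}, and local asymptotic normality was proved in \cite{HTSC}. Corollary \ref{cor:comp} is in the spirit of Yajima's efficiency criterion. The geometric mean comes from the Szeg\H o--Krein theory of prediction \cite{DM}.

Section \ref{sec:set} fixes the assumptions, and Section \ref{sec:con} defines the two estimators and computes their errors. The asymptotics of the terms in these formulas are derived in Section \ref{sec:aux} and lead to the main theorems in Section \ref{sec:as}. Two analytic facts are proved in the Appendix.

\section{Setting}\label{sec:set}
Let $f$ be even, continuous and strictly positive on $\R\setminus\{0\}$. We assume that for some $H,K\in(0,1)$ and $\sigma,\kappa>0$
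\begin{equation}\label{eq:f}
f(\omega)\sim f_0(\omega)\quad(\omega\to0),\qquad f(\omega)\sim\kappa|\omega|^{1-2K}\quad(|\omega|\to\infty),
\end{equation}
where $f_0(\omega)=\sigma^2\Gamma(2H+1)\sin(\pi H)|\omega|^{1-2H}$. Write $\widehat u(\omega)=\int u(t)e^{-i\omega t}dt$ and, for a weight $w$,
\[|u|_w^2=\frac1{2\pi}\int_\R|\widehat u(\omega)|^2w(\omega)\,d\omega.\]
Let $\HH$ be the Hilbert space of real tempered distributions with $\widehat u\in L^2(f)$, with inner product $(\cdot,\cdot)_f$. Let $(G(u))_{u\in\HH}$ be centred Gaussian with $\E[G(u)G(v)]=(u,v)_f$. The noise is $G_t=G(\one_{[0,t]})$. It has stationary increments and $\E G_t^2\lesssim t^{2K}$ for $t\le1$, so we may take it continuous. The choice $f=f_0$ gives $G=\sigma B^H$. A finite sum of independent fBms is also covered, with $H$ the largest and $K$ the smallest Hurst index. We regard $f$ as known, as $H$ and $\sigma$ are in \cite{SW}.

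By a periodic function we mean a real, $1$-periodic, locally square integrable function. For periodic $L$, $\alpha>0$ and $x_0\in\R$ we observe on $[0,n]$, $n\in\mathbb N$, the solution of
\begin{equation}\label{eq:sde}
X_t=x_0+\int_0^t(L(s)+\alpha X_s)\,ds+G_t.
\end{equation}
Let $\phi=(\phi_1,\dots,\phi_p)^T$ consist of periodic, $L^2([0,1])$-orthonormal functions, and let $V$ be their span. In the \emph{parametric model}, $\phi$ is fixed, $L=\mu^T\phi$ and $\vartheta=(\mu,\alpha)$.

Put $\one_n=\one_{[0,n]}$ and $\tau_tu=u(\cdot-t)$. For an open interval $I$ let $\HH_I$ be the closure of $C_c^\infty(I)$ in $\HH$, and let $\HH_n=\HH_{(0,n)}$. Every $u\in L^2\cap\HH$ supported in $[0,n]$ is a limit of functions $u_j\in C_c^\infty(0,n)$, both in $L^2$ and in $\HH$. Indeed, one can contract the support towards $n/2$ and then mollify; dilations act continuously on $\HH$ because $f(a\omega)/f(\omega)$ is bounded for $a\in[\frac12,2]$. Therefore
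\[\int_0^nu\,dX:=\int_0^nu(L+\alpha X)\,dt+G(u)\]
is the limit in probability of $-\int u_j'X\,dt$, and is a function of the observation.

Let $\pi_\alpha(d\omega)=\frac{\alpha\,d\omega}{\pi(\alpha^2+\omega^2)}$ be the Cauchy distribution, and define
\[\fa=\int f\,d\pi_\alpha,\qquad \fg=\exp\int\log f\,d\pi_\alpha,\qquad \lambda_H=\frac{2H\,\Gamma(3-2H)\Gamma(H+\frac12)}{\Gamma(\frac32-H)}.\]
Since $\int|\omega|^sd\pi_\alpha=\alpha^s/\cos(\pi s/2)$ for $|s|<1$ and $\int\log|\omega|\,d\pi_\alpha=\log\alpha$, we have
\begin{equation}\label{eq:fbm}
\fa=\sigma^2\Gamma(2H+1)\alpha^{1-2H},\quad \fg=\fa\sin\pi H\qquad\text{if }G=\sigma B^H.
\end{equation}
With $v_*(t)=e^{-\alpha t}\one_{(0,\infty)}(t)$, the solution of \eqref{eq:sde} is
\begin{equation}\label{eq:X}
X_t=e^{\alpha t}\xi-U_t,\qquad U_t=\int_t^\infty e^{-\alpha(s-t)}L(s)\,ds+G(\tau_tv_*),\qquad \xi=x_0+U_0.
\end{equation}
Here $\sup_t\E U_t^2<\infty$, and $\xi$ is Gaussian with mean $x_0+\int_0^\infty e^{-\alpha s}L(s)ds$ and variance $|v_*|_f^2=\fa/(2\alpha)$. In particular $\xi\ne0$ a.s. We set $e_n(t)=e^{-\alpha(n-t)}\one_n(t)$, so that $e^{-\alpha n}X=\xi e_n-e^{-\alpha n}U$ on $[0,n]$.

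For periodic $\psi$ let $c_k(\psi)=\int_0^1\psi(t)e^{-2\pi ikt}dt$ and
\[\cV(\psi)=\sum_{k\ne0}f(2\pi k)|c_k(\psi)|^2,\qquad \cI(\psi)=\sum_{k\ne0}\frac{|c_k(\psi)|^2}{f(2\pi k)},\]
\[\cJ_n(\psi)=n\cI(\psi)+\frac{n^{2-2H}}{\sigma^2\lambda_H}c_0(\psi)^2.\]
The form $\cV$ is always finite if $K\ge\frac12$, and $\cI$ is always finite if $K\le\frac12$. Both are finite if $\psi$ has bounded variation on a period. Whenever they are finite on $V$, we define symmetric matrices by $b^T\Sigma b=\cV(b^T\phi)$ and $b^TJb=\cI(b^T\phi)$. With $m=\int_0^1\phi(t)dt$ we put
\[\Sigma_n=\frac1n\Sigma+\sigma^2n^{2H-2}mm^T,\qquad J_n=nJ+\frac{n^{2-2H}}{\sigma^2\lambda_H}mm^T.\]
The matrices $\Sigma+mm^T$ and $J+mm^T$ are positive definite. Hence for some $c>0$, with $E_p$ the identity matrix,
\begin{equation}\label{eq:pd}
\Sigma_n\ge c\,n^{-\max(1,\,2-2H)}E_p,\qquad J_n\ge c\,n^{\min(1,\,2-2H)}E_p.
\end{equation}

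\section{Construction of the estimators}\label{sec:con}
Let $n\ge2$. Since $X$ is continuous and $X_1\ne X_0$ a.s., the path does not agree a.e.\ on $[0,n]$ with an element of $V$. This makes the Gram matrices below invertible.

Consider first the parametric model with $\cV$ finite on $V$. Then $\phi_i\one_n\in\HH$ by Lemmas \ref{l:per} and \ref{l:const} below. The least squares estimator of \cite{DFW,SW} is
\[\hat\vartheta_n=\begin{pmatrix}\hat\mu_n\\ \hat\alpha_n\end{pmatrix}=\begin{pmatrix}nE_p&a_n\\a_n^T&b_n\end{pmatrix}^{-1}\begin{pmatrix}\int_0^n\phi\,dX\\ \frac12(X_n^2-x_0^2)\end{pmatrix},\]
where $a_n=\int_0^n\phi X\,dt$ and $b_n=\int_0^nX^2dt$. As in \cite{EEO}, we write $\frac12(X_n^2-x_0^2)$ in place of $\int_0^nX\,dX$. It equals the Young integral in the setting of \cite{SW} and makes sense for rough noise too.

\begin{proposition}\label{prop:ls}
Let $g_n=(G(\phi_i\one_n))_{i\le p}$ and $\rho_n=\frac12(U_n^2-U_0^2)+\int_0^nU(L-\alpha U)dt$. Then
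\[\hat\alpha_n-\alpha=\frac{e^{\alpha n}\xi G(e_n)+\rho_n-a_n^Tg_n/n}{b_n-|a_n|^2/n},\qquad \hat\mu_n-\mu=\frac{g_n}n-(\hat\alpha_n-\alpha)\frac{a_n}n.\]
\end{proposition}
\begin{proof}
The defining equations read
\[n(\hat\mu_n-\mu)+a_n(\hat\alpha_n-\alpha)=g_n,\qquad a_n^T(\hat\mu_n-\mu)+b_n(\hat\alpha_n-\alpha)=s_n,\]
with $s_n=\frac12(X_n^2-x_0^2)-\int_0^nX(L+\alpha X)dt$. When \eqref{eq:X} is inserted, the terms in $\xi^2$ cancel and
\[s_n=\xi\Big(U_0-e^{\alpha n}U_n+\int_0^ne^{\alpha t}(2\alpha U_t-L(t))\,dt\Big)+\rho_n.\]
As $dU=(\alpha U-L)dt-dG$, integration by parts shows that the bracket is $\int_0^ne^{\alpha t}dG_t=e^{\alpha n}G(e_n)$. It remains to solve the linear system.
\end{proof}

The likelihood is built on a different norm. For $g\in L^2(0,n)$ define
\[\|g\|_n=\sup\Big\{\int_0^nug\,dt:\ u\in C_c^\infty(0,n),\ |u|_f\le1\Big\}.\]
If $\|g\|_n<\infty$, there is a unique $R_ng\in\HH_n$ with
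\begin{equation}\label{eq:riesz}
(R_ng,u)_f=\int_0^nug\,dt
\end{equation}
for all $u\in C_c^\infty(0,n)$, and hence for all $u\in L^2\cap\HH$ supported in $[0,n]$. The norm $\|\cdot\|_n$ comes from the inner product $\langle g,h\rangle_n=(R_ng,R_nh)_f$. The formula of Plancherel and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:ext}
\|g\|_n\le|h|_{1/f}\quad\text{for every tempered distribution $h$ equal to $g$ on }(0,n).
\end{equation}

We need Skorokhod integrals only for variables $W=v_0+\sum_{j\ge1}G(h_j)v_j$, where $(h_j)$ is an orthonormal basis of $\HH$, $v_j\in\HH$ and $\sum_j|v_j|_f^2<\infty$. For these,
\begin{equation}\label{eq:delta}
\delta(W)=G(v_0)+\sum_{j\ge1}\big(G(h_j)G(v_j)-(h_j,v_j)_f\big),\qquad \E\,\delta(W)^2\le2\,\E|W|_f^2.
\end{equation}
Lemma \ref{l:U}, whose proof does not use the likelihood, shows that $\E\|U\|_n^2$ and $\E\|X\|_n^2$ are finite. By \eqref{eq:riesz}, $R_nU$ and $R_nX$ are then of the above form.

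Let $\PP^n_{L,\alpha}$ be the law on $C([0,n])$ of the solution of \eqref{eq:sde}, which is defined for every real $\alpha$.

\begin{proposition}\label{prop:lik}
Let $L,\psi$ be periodic with $\|\psi\|_n<\infty$, and let $\alpha>0$, $a\in\R$. Then $\PP^n_{L+\psi,\alpha+a}$ is equivalent to $\PP^n_{L,\alpha}$, and for the solution $X$ of \eqref{eq:sde}
\begin{equation}\label{eq:lik}
\log\frac{d\PP^n_{L+\psi,\alpha+a}}{d\PP^n_{L,\alpha}}(X)=G(R_n\psi)+a\,\delta(R_nX)-\frac12\|\psi+aX\|_n^2.
\end{equation}
\end{proposition}
\begin{proof}
We use the affine case of Ramer's theorem (\cite{Ra}, see also \cite[Section 6.4]{Bo}). Let $\gamma$ be a centred Gaussian measure on a separable Banach space, with Cameron--Martin space $\mathcal C$. Let $u(y)=h+Ay$, where $h\in\mathcal C$ and $A$ is a bounded operator with $\int|Ay|_{\mathcal C}^2\,d\gamma<\infty$, so that $A$ restricts to a Hilbert--Schmidt operator on $\mathcal C$. If $T=\mathrm{id}-u$ is bijective and $\mathrm{id}-A$ is invertible on $\mathcal C$, then for bounded measurable $F$
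\[\int F\,d\gamma=|{\det}_2(\mathrm{id}-A)|\int (F\circ T)\,\exp\big(\delta u-\tfrac12|u|_{\mathcal C}^2\big)\,d\gamma.\]
Here ${\det}_2(\mathrm{id}-A)=\prod_j(1-z_j)e^{z_j}$, the product running over the non-zero complex eigenvalues of $A$ on $\mathcal C$.

Let $\gamma$ be the law of $G$ on the continuous functions on $[0,n]$ vanishing at $0$. The map $v\mapsto((v,\one_{[0,t]})_f)_{t\le n}$ is an isometry of $\HH_n$ onto $\mathcal C$, and it sends $R_ng$ to $\int_0^\cdot g$. Let $S$ and $S'$ be the bijections that map a noise path to the solution with parameters $(L,\alpha)$ and $(L+\psi,\alpha+a)$. Then $T=(S')^{-1}S$ equals $\mathrm{id}-u$ with $u(y)=\int_0^\cdot(\psi+aSy)\,dt$. The linear part of $u$ is
\[(Ay)(t)=a\int_0^te^{\alpha(t-s)}y(s)\,ds.\]
The conditions on $h$ and $A$ follow from $\E\|X\|_n^2<\infty$. The Volterra operator $A$ has no non-zero eigenvalue. Hence the determinant is $1$, and $\mathrm{id}-A$ is invertible on $\mathcal C$ by the Fredholm alternative. Taking $F=F_0\circ S'$ with $F_0$ bounded and measurable gives \eqref{eq:lik}.
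\end{proof}

Suppose that $\cI$ is finite on $V$ and at $L$; we do not require $L\in V$. By Lemmas \ref{l:per} and \ref{l:const}, $\|\cdot\|_n$ is then finite on $V$ and at $L$. By \eqref{eq:lik}, the log-likelihood with respect to $\PP^n_{0,1}$ is a strictly concave quadratic polynomial on $V\times\R$. Its maximiser $(\tilde L_n,\tilde\alpha_n)$ is the MLE. We write $\tilde L_n=\tilde\mu_n^T\phi$ and $\tilde\vartheta_n=(\tilde\mu_n,\tilde\alpha_n)$. Using the true law as reference measure changes the polynomial a.s.\ only by an additive constant, so the error can be read off from \eqref{eq:lik}.

Let $\Pi$ be the $\langle\cdot,\cdot\rangle_n$-orthogonal projection onto $V$. Let $\Xi_n$ be the random element of $V$ with
\[\langle\Xi_n,\psi\rangle_n=G(R_n\psi),\qquad\psi\in V.\]
Its coordinates in an orthonormal basis are independent standard normal variables, so $\E\|\Xi_n\|_n^2=p$.

\begin{proposition}\label{prop:ml}
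Almost surely $\tilde L_n=\Pi L+\Xi_n-(\tilde\alpha_n-\alpha)\Pi X$ and
\[\tilde\alpha_n-\alpha=\frac{\delta(R_nX)-\langle X,\Xi_n\rangle_n+\langle X,L-\Pi L\rangle_n}{\|X-\Pi X\|_n^2}.\]
\end{proposition}
\begin{proof}
Put $a=\tilde\alpha_n-\alpha$. Differentiating \eqref{eq:lik} in the directions of $V$ gives $\Xi_n=\Pi(\tilde L_n-L+aX)$, which is the first formula. Differentiating in $a$ gives $\delta(R_nX)=\langle X,\tilde L_n-L+aX\rangle_n$. Substituting the first formula yields the second.
\end{proof}

\section{Auxiliary convergence results}\label{sec:aux}
The leading terms of both errors are Wiener integrals. We obtain their asymptotic independence by locating the integrands in frequency or in time.

A bounded sequence $(u_n)$ in $\HH$ \emph{concentrates on} a closed set $F\subset\R$ if
\[\int_{\dist(\omega,F)>\eps}|\widehat u_n|^2f\,d\omega\to0\qquad\text{for every }\eps>0.\]
We call it \emph{slow} if it concentrates on $\{0\}$, \emph{seasonal} if it concentrates on $2\pi\Z\setminus\{0\}$, and \emph{terminal} if $|u_n-\tau_nr|_f\to0$ for some $r\in\HH$. The first two properties are preserved under multiplication by bounded scalar sequences and under limits for the seminorm $\limsup_n|u_n|_f$.

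\begin{lemma}\label{l:orth}
If $(u_n)$ and $(v_n)$ belong to two different ones of the four classes of slow, seasonal, terminal and constant sequences, then $(u_n,v_n)_f\to0$.
\end{lemma}
\begin{proof}
For a slow and a seasonal sequence, split the integral at $|\omega|=1$ and apply Cauchy--Schwarz to each part. Next let $(u_n)$ concentrate on a closed Lebesgue null set $F$, and let $v_n=r$ or $v_n=\tau_nr$. Then $|\widehat v_n|=|\widehat r|$, so
\[\limsup_n|(u_n,v_n)_f|^2\lesssim\int_{\dist(\omega,F)\le\eps}|\widehat r|^2f\,d\omega,\]
which tends to $0$ with $\eps$. Finally, $(\tau_nr,v)_f\to0$ by the Riemann--Lebesgue lemma.
\end{proof}

\begin{lemma}\label{l:per}
There is a sequence $\eps_n\to0$, depending only on $f$, such that the following holds for all $n\ge1$ and all periodic $\psi,\psi_n$ with mean zero.
\begin{enumerate}
\item If $\cV(\psi)<\infty$, then $\big||\psi\one_n|_f^2-n\cV(\psi)\big|\le\eps_nn\cV(\psi)$.
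\item $(1+\eps_n)^{-1}n\cI(\psi)\le\|\psi\|_n^2\le(1+\eps_n)n\cI(\psi)$, infinite values being allowed.
\item If $n\cV(\psi_n)$ is bounded, then $(\psi_n\one_n)$ is seasonal. If $n\cI(\psi_n)$ is bounded, then $(R_n\psi_n)$ is seasonal.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w$ be $f$ or $1/f$, and assume that $S=\sum_{k\ne0}w(2\pi k)|c_k(\psi)|^2$ is finite. By \eqref{eq:f}, $w(\omega)\asymp|\omega|^{2s}$ on $|\omega|\ge\pi$ for some $|s|<\frac12$, and $\log w$ is uniformly continuous there. Moreover $w(x)\lesssim|x|^{-1}$ for $|x|\le\pi$. Put $d_k(x)=\int_0^1\psi(t)e^{-i(x+2\pi k)t}dt$. Periodicity gives $\widehat{\psi\one_n}(x+2\pi k)=d_k(x)\sum_{j=0}^{n-1}e^{-ijx}$, and so
\begin{equation}\label{eq:fejer}
|\psi\one_n|_w^2=n\int_{-\pi}^\pi F_n(x)\Phi(x)\,dx,\qquad \Phi(x)=\sum_{k\in\Z}w(x+2\pi k)|d_k(x)|^2,
\end{equation}
where $F_n(x)=\frac1{2\pi n}|\sum_{j=0}^{n-1}e^{-ijx}|^2$ is the Fej\'er kernel. Since $c_0(\psi)=0$, Proposition \ref{prop:mod} yields
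\[|d_0(x)|^2+\sum_{k\ne0}w(2\pi k)|d_k(x)-c_k(\psi)|^2\lesssim x^2S.\]
Thus the term $k=0$ of $\Phi$ is $O(|x|S)$. Also, $\sup_{k\ne0}|w(x+2\pi k)/w(2\pi k)-1|$ is bounded on $[-\pi,\pi]$ and tends to $0$ with $x$. It follows that $|\Phi(x)-S|\le\varrho(x)S$, where $\varrho$ is bounded, depends only on $f$, and tends to $0$ at $0$. Put $\eps_n=\int_{-\pi}^\pi F_n\varrho$. The choice $w=f$ proves (1). The choice $w=1/f$ and \eqref{eq:ext} prove the upper bound in (2).

For the lower bound take the real trigonometric polynomial
\[\chi(t)=\sum_{0<|k|\le l}\frac{c_k(\psi)}{f(2\pi k)}e^{2\pi ikt}.\]
It satisfies $\int_0^1\chi\psi=\cV(\chi)$, and $\cV(\chi)\uparrow\cI(\psi)$ as $l\to\infty$. If $\|\psi\|_n<\infty$, then \eqref{eq:riesz} and (1) give
\[n\cV(\chi)=(R_n\psi,\chi\one_n)_f\le\|\psi\|_n\big((1+\eps_n)n\cV(\chi)\big)^{1/2}.\]
Letting $l\to\infty$ completes (2).

For $w=f$, the frequencies at distance more than $\eps$ from $2\pi\Z\setminus\{0\}$ contribute to \eqref{eq:fejer} at most a constant times
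\[n\cV(\psi)\int_{-\pi}^\pi F_n(x)\big(|x|+\one_{\{|x|>\eps\}}\big)dx.\]
The integral tends to $0$, which proves the first half of (3). For the second half we may assume $n\cI(\psi_n)\le1$. Build $\chi_n$ from $\psi_n$ as above, with $l$ so large that $n\cI(\psi_n)-n\cV(\chi_n)\le1/n$. Then
\[|R_n\psi_n-\chi_n\one_n|_f^2=\|\psi_n\|_n^2-2n\cV(\chi_n)+|\chi_n\one_n|_f^2\le\frac1n+2\eps_n,\]
and $(\chi_n\one_n)$ is seasonal by the first half.
\end{proof}

\begin{lemma}\label{l:const}
The sequences $(n^{-H}\one_n)$ and $(n^{H-1}R_n1)$ are slow, and
\[n^{-2H}|\one_n|_f^2\to\sigma^2,\qquad n^{2H-2}\|1\|_n^2\to\frac1{\sigma^2\lambda_H}.\]
\end{lemma}
\begin{proof}
Note that $\|1\|_n\le|\one_n|_{1/f}<\infty$. Let $f_n(\omega)=n^{1-2H}f(\omega/n)$. By \eqref{eq:f}, $f_n\to f_0$ pointwise and $f_n/f_0\asymp(1+|\omega|/n)^{2(H-K)}$. Hence, uniformly in $n$,
\begin{equation}\label{eq:dom}
f_n\lesssim(1+|\omega|)^{2(H-K)_+}f_0,\qquad 1/f_n\lesssim(1+|\omega|)^2/f_0.
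\end{equation}
Put $D_nv=n^{-H}v(\cdot/n)$, so that $|D_nv|_f=|v|_{f_n}$. If $v=\one_{[0,1]}$ or $v\in C_c^\infty(0,1)$, then $|\widehat v(\omega)|\lesssim(1+|\omega|)^{-1}$. Dominated convergence shows that $|D_nv|_f\to|v|_{f_0}$ and that $\int_{|\omega|>n\eps}|\widehat v|^2f_n\to0$, that is, $(D_nv)$ is slow. This proves the claims about $\one_n$.

Let $\beta=1/(\sigma^2\lambda_H)$. By \cite{NVV}, for every $H\in(0,1)$ a suitable multiple $M$ of $\int_0^1(t(1-t))^{1/2-H}dB_t^H$ satisfies $\E[MB_t^H]=t$ for $t\in[0,1]$ and $\E M^2=1/\lambda_H$. In our notation, for the weight $f_0$ the element $v_0=R_11$ has $|v_0|_{f_0}^2=\beta$. Therefore
\begin{equation}\label{eq:beta}
\beta=\sup_{v\in C_c^\infty(0,1)}\Big(2\int v-|v|_{f_0}^2\Big).
\end{equation}
The distribution $h$ with $\widehat h=f_0\widehat v_0$ equals $1$ on $(0,1)$ and has $|h|_{1/f_0}^2=\beta$. Dilate $h$ about $\frac12$ by the factor $1+\eps$, and convolve with a smooth probability density supported in $(-\eps/2,\eps/2)$. The result $h_\eps$ equals $1$ on $(0,1)$ and satisfies
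\[|h_\eps|_{1/f_0}^2\le(1+\eps)^{2-2H}\beta,\qquad (1+|\omega|)\widehat h_\eps\in L^2(1/f_0).\]
By \eqref{eq:ext} and \eqref{eq:dom},
\[n^{2H-2}\|1\|_n^2\le n^{2H-2}|h_\eps(\cdot/n)|_{1/f}^2=|h_\eps|_{1/f_n}^2\to|h_\eps|_{1/f_0}^2.\]
Thus $\limsup_n n^{2H-2}\|1\|_n^2\le\beta$. For $v\in C_c^\infty(0,1)$ we also have
\[0\le|n^{H-1}R_n1-D_nv|_f^2=n^{2H-2}\|1\|_n^2-2\int v+|v|_{f_n}^2.\]
With \eqref{eq:beta} this gives the matching lower limit. It also shows that $\limsup_n|n^{H-1}R_n1-D_nv|_f$ can be made arbitrarily small by the choice of $v$. Hence $(n^{H-1}R_n1)$ is slow.
\end{proof}

\begin{lemma}\label{l:exp}
The sequences $(e_n)$ and $(R_ne_n)$ are terminal, and
\[|e_n|_f^2\to\frac{\fa}{2\alpha},\qquad\|e_n\|_n^2\to\frac1{2\alpha\fg}.\]
\end{lemma}
\begin{proof}
Let $q(t)=e^{\alpha t}\one_{(-\infty,0)}(t)$. Then $e_n=\tau_nq-e^{-\alpha n}q$ and $|q|_f^2=\fa/(2\alpha)$, which proves the claims about $e_n$. By Proposition \ref{prop:sz} there is $r\in\HH_{(-\infty,0)}$ with $|r|_f^2=1/(2\alpha\fg)$ and $(r,u)_f=\int uq$ for $u\in C_c^\infty(-\infty,0)$. Translations are isometries of $\HH$, so $\tau_{-n}R_ne_n$ is the orthogonal projection of $r$ onto $\HH_{(-n,0)}$. These projections converge to $r$.
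\end{proof}

From now on $Z$ denotes a standard normal vector of the appropriate dimension and $N$ a standard normal variable, with $Z$, $N$ and $\xi$ independent.

\begin{corollary}\label{cor:aux}
\begin{enumerate}
\item $\|\varphi\|_n^2/\cJ_n(\varphi)\to1$, uniformly over all periodic $\varphi\ne0$ with $\cI(\varphi)<\infty$.
\item If $\varphi_n$ are periodic and $\|\varphi_n\|_n$ is bounded, then $\langle\varphi_n,e_n\rangle_n\to0$.
\item If $\varphi_{n,1},\dots,\varphi_{n,d}$ are periodic and their Gram matrix for $\langle\cdot,\cdot\rangle_n$ tends to $E_d$, then
\[\big((G(R_n\varphi_{n,j}))_{j\le d},\,G(R_ne_n),\,\xi\big)\dto\big(Z,\,(2\alpha\fg)^{-1/2}N,\,\xi\big).\]
\end{enumerate}
\end{corollary}
\begin{proof}
Take any sequence with $\cJ_n(\varphi_n)$ bounded and write $\varphi_n=\psi_n+c_0(\varphi_n)$. By Lemmas \ref{l:per} and \ref{l:const}, $(R_n\psi_n)$ is seasonal, $(c_0(\varphi_n)R_n1)$ is slow, and the sum of their squared norms is $\cJ_n(\varphi_n)+o(1)$. By Lemma \ref{l:orth}, $\|\varphi_n\|_n^2=\cJ_n(\varphi_n)+o(1)$. As the sequence was arbitrary, (1) follows. The same decomposition and Lemmas \ref{l:orth} and \ref{l:exp} give (2), and also $(R_n\varphi_n,v_*)_f\to0$ and $(R_ne_n,v_*)_f\to0$. Since $\xi-\E\xi=G(v_*)$, the covariance matrix of the Gaussian vector in (3) has the stated limit.
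\end{proof}

\begin{lemma}\label{l:U}
For every periodic $L$ we have $\E\|U\|_n^2\lesssim n^2$, and $\E\|X\|_n^2<\infty$ for all $n\ge1$.
\end{lemma}
\begin{proof}
The mean of $U$ is periodic with Fourier coefficients $c_k(L)/(\alpha-2\pi ik)$. So $\cI(\E U)<\infty$, and $\|\E U\|_n^2\lesssim n+n^{2-2H}$ by Lemmas \ref{l:per} and \ref{l:const}. The centred process $Y=U-\E U$ is stationary with spectral density proportional to $f(\eta)/(\alpha^2+\eta^2)$. Using \eqref{eq:ext} and $|\widehat{\one}_n(x)|^2\le5n^2/(1+x^2)$ we get
\[\E\|Y\|_n^2\le\E|Y\one_n|_{1/f}^2\lesssim n^2\int_\R\frac{f(\eta)}{\alpha^2+\eta^2}\int_\R\frac{d\omega}{(1+(\omega-\eta)^2)f(\omega)}\,d\eta.\]
The inner integral is bounded for $|\eta|\le2$. For $|\eta|>2$, the region $|\eta|/2\le|\omega|\le2|\eta|$ contributes $O(|\eta|^{2K-1})$ and its complement $O(|\eta|^{2K-2})$. The outer integrand is therefore $O(\eta^{-2})$ at infinity, and the double integral is finite. The claim about $X$ follows from \eqref{eq:X} and Lemma \ref{l:exp}.
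\end{proof}

\section{Asymptotic properties of $\hat\vartheta$ and $\tilde\vartheta$}\label{sec:as}
We first extend the limit theorem for least squares. We then treat the MLE, prove its optimality and compare the two. Two consequences of the Borel--Cantelli lemma will be used. If $\E|W_n|$ decays exponentially, then so does $W_n$ a.s. If $W_n$ are centred Gaussian with bounded variances, then $W_n=O(\sqrt{\log n})$ a.s.

\begin{theorem}\label{th:ls}
In the parametric model with $\cV$ finite on $V$, the estimator $\hat\vartheta_n$ is strongly consistent and
\[\big(\Sigma_n^{-1/2}(\hat\mu_n-\mu),\ e^{\alpha n}(\hat\alpha_n-\alpha)\big)\dto\Big(Z,\ \sqrt{2\alpha\fa}\,\frac N\xi\Big).\]
\end{theorem}

For $G=B^H$ with $H>\frac12$ the assumption on $V$ is automatic and $n^{2-2H}\Sigma_n\to mm^T$, so the main theorem of \cite{SW} is a special case. The normalisation by $\Sigma_n$ also gives the joint law in the directions where that limit degenerates.

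\begin{proof}
Let $b$ be a unit vector. Then $b^T\Sigma_n^{-1/2}g_n/n=G(\varphi_n\one_n)$ with $\varphi_n=n^{-1}b^T\Sigma_n^{-1/2}\phi$, and the definition of $\Sigma_n$ gives
\[n\cV(\varphi_n)+\sigma^2n^{2H}c_0(\varphi_n)^2=1.\]
By Lemmas \ref{l:orth}--\ref{l:const}, $(\varphi_n\one_n)$ is the sum of a seasonal and a slow sequence, and its norm tends to $1$. Lemmas \ref{l:orth} and \ref{l:exp} now yield
\begin{equation}\label{eq:lsjoint}
\big(\Sigma_n^{-1/2}g_n/n,\ G(e_n),\ \xi\big)\dto\big(Z,\ (\fa/2\alpha)^{1/2}N,\ \xi\big).
\end{equation}
The variances of $g_n/n$ are $O(n^{-1}+n^{2H-2})$, so $g_n/n\to0$ a.s. Moreover $\E|\rho_n|+\E\int_0^nU^2dt\lesssim n$, and $\int_0^n\phi e_n\,dt$ is bounded by periodicity. By \eqref{eq:X}, almost surely $e^{-\alpha n}\rho_n\to0$, $e^{-\alpha n}a_n=O(1)$ and $e^{-2\alpha n}b_n\to\xi^2/(2\alpha)$. Proposition \ref{prop:ls} gives, almost surely,
\[e^{\alpha n}(\hat\alpha_n-\alpha)=\frac{\xi G(e_n)+o(1)}{\xi^2/(2\alpha)+o(1)}=O(\sqrt{\log n}),\qquad \hat\mu_n-\mu=\frac{g_n}n+O\Big(\frac{\sqrt{\log n}}n\Big).\]
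This proves strong consistency. By \eqref{eq:pd}, the last remainder still tends to zero after multiplication by $\Sigma_n^{-1/2}$. The limit law follows from \eqref{eq:lsjoint}.
\end{proof}

The next theorem is our main result.

\begin{theorem}\label{th:ml}
\begin{enumerate}
\item In the parametric model with $\cI$ finite on $V$, the estimator $\tilde\vartheta_n$ is strongly consistent and
\[\big(J_n^{1/2}(\tilde\mu_n-\mu),\ e^{\alpha n}(\tilde\alpha_n-\alpha)\big)\dto\Big(Z,\ \sqrt{2\alpha\fg}\,\frac N\xi\Big).\]
\item More generally, let $L$ be a fixed periodic function, and let $\phi$ and its length $p=p_n$ depend on $n$, with $\cI$ finite on each span. Assume that
\[\log p_n=o(n)\qquad\text{and}\qquad\cJ_n(L-\mu_n^T\phi)\to0\quad\text{for some }\mu_n\in\R^{p_n}.\]
Then for fixed $d$ and any $d\times p_n$ matrices $B_n$ with $B_nJ_n^{-1}B_n^T=E_d$,
\[\big(B_n(\tilde\mu_n-\mu_n),\ e^{\alpha n}(\tilde\alpha_n-\alpha)\big)\dto\Big(Z,\ \sqrt{2\alpha\fg}\,\frac N\xi\Big).\]
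\end{enumerate}
\end{theorem}
\begin{proof}
We begin with (2) and put $L_n=\mu_n^T\phi$. By Corollary \ref{cor:aux}(1),
\[\|L-\Pi L\|_n^2+\|\Pi L-L_n\|_n^2=\|L-L_n\|_n^2\to0.\]
Corollary \ref{cor:aux}(2), applied to $\varphi_n=\Pi e_n$, gives $\|\Pi e_n\|_n^2=\langle\Pi e_n,e_n\rangle_n\to0$, whatever the dimension of $V$. Lemma \ref{l:U} gives $e^{-\alpha n}\|U\|_n\to0$ a.s. Hence, almost surely,
\begin{equation}\label{eq:den}
e^{-\alpha n}\|\Pi X\|_n\to0,\qquad e^{-2\alpha n}\|X-\Pi X\|_n^2\to\frac{\xi^2}{2\alpha\fg}.
\end{equation}

By \eqref{eq:X} and \eqref{eq:delta}, the three terms of the numerator in Proposition \ref{prop:ml} satisfy
\begin{align}
e^{-\alpha n}\delta(R_nX)&=\xi G(R_ne_n)-(v_*,R_ne_n)_f-e^{-\alpha n}\delta(R_nU),\label{eq:score}\\
e^{-\alpha n}\langle X,\Xi_n\rangle_n&=\xi G(R_n\Pi e_n)-e^{-\alpha n}\langle U,\Xi_n\rangle_n,\notag\\
e^{-\alpha n}|\langle X,L-\Pi L\rangle_n|&\le e^{-\alpha n}\|X\|_n\|L-\Pi L\|_n\to0\quad\text{a.s.}\notag
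\end{align}
Here $(v_*,R_ne_n)_f\to0$ by Lemmas \ref{l:orth} and \ref{l:exp}. Lemma \ref{l:U} gives $\E|\delta(R_nU)|\lesssim n$ and $\E|\langle U,\Xi_n\rangle_n|\lesssim n\sqrt{p_n}=e^{o(n)}$. Therefore, almost surely,
\begin{equation}\label{eq:alpha}
e^{\alpha n}(\tilde\alpha_n-\alpha)=\frac{\xi G(R_ne_n)-\xi G(R_n\Pi e_n)+o(1)}{\xi^2/(2\alpha\fg)+o(1)}.
\end{equation}
The variance of $G(R_n\Pi e_n)$ is $\|\Pi e_n\|_n^2\to0$. So \eqref{eq:alpha} equals $2\alpha\fg G(R_ne_n)/\xi+o_P(1)$, and in particular it is tight. Proposition \ref{prop:ml} and \eqref{eq:den} then give
\begin{equation}\label{eq:L}
\|\tilde L_n-L_n-\Xi_n\|_n\le\|\Pi L-L_n\|_n+|\tilde\alpha_n-\alpha|\,\|\Pi X\|_n=o_P(1).
\end{equation}

Let $\Gamma_n=(\langle\phi_i,\phi_j\rangle_n)_{i,j}$ and $\varphi_{n,j}=(B_n\Gamma_n^{-1}\phi)_j$. Then $\langle\varphi_{n,j},b^T\phi\rangle_n=(B_nb)_j$ for all $b$, and the Gram matrix of the $\varphi_{n,j}$ is $B_n\Gamma_n^{-1}B_n^T$. Corollary \ref{cor:aux}(1) says that $(1-o(1))J_n\le\Gamma_n\le(1+o(1))J_n$, so this Gram matrix tends to $E_d$. By \eqref{eq:L},
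\[\big(B_n(\tilde\mu_n-\mu_n)\big)_j=\langle\varphi_{n,j},\tilde L_n-L_n\rangle_n=G(R_n\varphi_{n,j})+o_P(1).\]
Now (2) follows from Corollary \ref{cor:aux}(3).

The limit law in (1) is the case $\mu_n=\mu$, $B_n=J_n^{1/2}$. For fixed $p$, both \eqref{eq:alpha} and $\|\Xi_n\|_n$ are $O(\sqrt{\log n})$ a.s. By the inequality in \eqref{eq:L}, so is $\|\tilde L_n-L\|_n$. Strong consistency follows from Corollary \ref{cor:aux}(1) and \eqref{eq:pd}.
\end{proof}

We now show that this limit cannot be improved. A \emph{loss function} will be a bounded, continuous, even function $\ell\ge0$ with convex sublevel sets. Boundedness is natural here, as $N/\xi$ has no mean. We write $\PP^n_\vartheta$ for $\PP^n_{\mu^T\phi,\alpha}$.

\begin{theorem}\label{th:opt}
Consider the parametric model with $\cI$ finite on $V$, and fix $\vartheta$ with $\alpha>0$. Let $S_n$ be $p\times p$ matrices with $S_n^TJ_nS_n=E_p$, and put $r_n=\diag(S_n,e^{-\alpha n})$. For every sequence of estimators $T_n$ and every loss function $\ell$ on $\R^{p+1}$,
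\[\lim_{c\to\infty}\liminf_{n\to\infty}\sup_{|h|\le c}\E_{\vartheta+r_nh}\,\ell\big(r_n^{-1}(T_n-\vartheta-r_nh)\big)\ge\E\,\ell\Big(Z,\sqrt{2\alpha\fg}\,\frac N\xi\Big).\]
For $T_n=\tilde\vartheta_n$ and every $c$, the supremum converges to the right-hand side. The corresponding bound for estimators of $\alpha$ alone holds even if $L$ is known.
\end{theorem}
\begin{proof}
Let $\varphi_{n,j}=(S_n^T\phi)_j$. By \eqref{eq:lik},
\[\log\frac{d\PP^n_{\vartheta+r_nh}}{d\PP^n_\vartheta}=h^T\Delta_n-\frac12h^TI_nh,\]
where $\Delta_n=((G(R_n\varphi_{n,j}))_{j\le p},e^{-\alpha n}\delta(R_nX))$ and $I_n$ is the Gram matrix of $\varphi_{n,1},\dots,\varphi_{n,p},e^{-\alpha n}X$ for $\langle\cdot,\cdot\rangle_n$. Corollary \ref{cor:aux}, \eqref{eq:den} and \eqref{eq:score} give
\[(\Delta_n,I_n)\dto(I^{1/2}Z',I),\qquad I=\diag\Big(E_p,\frac{\xi^2}{2\alpha\fg}\Big),\]
where $Z'=(Z,N\operatorname{sign}\xi)$ is standard normal and independent of $I$. Since $I$ is a.s.\ positive definite, the model is locally asymptotically mixed normal at $\vartheta$. For such models the local asymptotic minimax theorem (\cite{Je}, \cite[Chapter 7]{Ho}) bounds the left-hand side of the claim from below by $\E\,\ell(I^{-1/2}Z')$. This is the stated bound.

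The log-likelihood is exactly quadratic, so $r_n^{-1}(\tilde\vartheta_n-\vartheta)=I_n^{-1}\Delta_n$. Let $h_n\to h$. By Le Cam's third lemma, $(\Delta_n,I_n)$ converges under $\PP^n_{\vartheta+r_nh_n}$ to $(I^{1/2}Z'+Ih,I)$. Hence $I_n^{-1}\Delta_n-h_n$ converges in law to $I^{-1/2}Z'$. Compactness of $\{|h|\le c\}$ gives the second claim. For the last claim, restrict $h$ to its last coordinate. This submodel is locally asymptotically mixed normal with information $\xi^2/(2\alpha\fg)$.
\end{proof}

For $b\ne0$, the errors $b^T(\hat\mu_n-\mu)$ and $b^T(\tilde\mu_n-\mu)$ are asymptotically normal with variances
\[\hat v_n(b)=b^T\Sigma_nb\qquad\text{and}\qquad\tilde v_n(b)=b^TJ_n^{-1}b.\]
In Theorem \ref{th:opt} we may take $S_n^{-1}=O_nJ_n^{1/2}$, with $O_n$ orthogonal and chosen so that the first row of $S_n^{-1}$ is $\tilde v_n(b)^{-1/2}b^T$. Thus $\tilde v_n(b)$ is the optimal asymptotic variance in each direction $b$.

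\begin{corollary}\label{cor:comp}
Consider the parametric model with $\cI$ and $\cV$ finite on $V$.
\begin{enumerate}
\item If $H>\frac12$ and $1\notin V$, then $\sqrt n(\tilde\mu_n-\mu)\dto\mathrm N(0,J^{-1})$.
\item If $H<\frac12$ and $m\ne0$, then $n^{1-H}m^T(\tilde\mu_n-\mu)\dto\mathrm N(0,\sigma^2\lambda_H)$.
\item The ratio $\hat v_n(b)/\tilde v_n(b)$ is bounded for every $b\ne0$ if and only if $H=\frac12$, $m=0$ or $1\in V$. In all other cases $\hat v_n(m)/\tilde v_n(m)\asymp n^{|2H-1|}$.
\item The limit law for $\tilde\alpha_n$ is that for $\hat\alpha_n$ scaled by $(\fg/\fa)^{1/2}$. This factor is less than $1$ unless $G$ is a multiple of Brownian motion. It equals $\sqrt{\sin\pi H}$ for $G=\sigma B^H$.
\end{enumerate}
\end{corollary}
\begin{proof}
Suppose $1\notin V$. Then $\Sigma$ and $J$ are positive definite, and with $t_n=n^{1-2H}/(\sigma^2\lambda_H)$
\[nJ_n^{-1}=J^{-1}-\frac{t_nJ^{-1}mm^TJ^{-1}}{1+t_nm^TJ^{-1}m},\qquad \tilde v_n(m)=\frac1n\,\frac{m^TJ^{-1}m}{1+t_nm^TJ^{-1}m}.\]
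This gives (1), and (2) in this case. If also $m\ne0$, then $\tilde v_n(m)\asymp\min(n^{-1},n^{2H-2})$, whereas $\hat v_n(m)\asymp\max(n^{-1},n^{2H-2})$.

Suppose $1\in V$ or $m=0$. In the first case $1=m^T\phi$ and $|m|=1$. In both cases $\Sigma m=Jm=0$, and $\Sigma$ and $J$ are positive definite on $m^\perp$. With $J^+$ the pseudo-inverse,
\[J_n^{-1}=n^{-1}J^++\sigma^2\lambda_Hn^{2H-2}mm^T,\]
which is comparable to $\Sigma_n$. This completes (2). If $H=\frac12$, both $n\Sigma_n$ and $nJ_n^{-1}$ are constant and positive definite, which completes (3). Part (4) follows from Jensen's inequality, which is strict unless $f$ is constant, and from \eqref{eq:fbm}.
\end{proof}

For example, let $p=1$ and let $\phi_1$ equal $\sqrt2$ on the first half of the period and $0$ on the second. Least squares converges at the slower of the rates $\sqrt n$ and $n^{1-H}$, and the MLE at the faster one.

If $K>\frac12$, a bounded basis function as allowed in \cite{SW} may have $\cI(\phi_i)=\infty$. Such components can be recovered without error.

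\begin{proposition}\label{prop:sing}
In the parametric model with arbitrary $V$, let $V_0=\{\psi\in V:\cI(\psi)<\infty\}$, and let $L^\circ$ be the component of $L$ that is $L^2([0,1])$-orthogonal to $V_0$. There is a function of $(X_t)_{t\le1}$ which equals $L^\circ$ a.s., for every $\vartheta$. Theorems \ref{th:ml}(1) and \ref{th:opt} hold for the model $L\in L^\circ+V_0$, with $V_0$ in place of $V$.
\end{proposition}
\begin{proof}
Let $b\in\R^p$ be orthogonal to all $z$ with $z^T\phi\in V_0$. It suffices to recover $b^T\mu$. Consider the subspace
\[\mathcal M=\Big\{\Big(u,\int u\phi\,dt\Big):u\in C_c^\infty(0,1)\Big\}\subset\HH_1\times\R^p.\]
If $(v,z)\perp\mathcal M$, then $\|z^T\phi\|_1\le|v|_f$. Since $\|1\|_1<\infty$, Lemma \ref{l:per}(2) gives $z^T\phi\in V_0$, and so $(v,z)\perp(0,b)$. Thus $(0,b)$ lies in the closure of $\mathcal M$. Choose $u_j\in C_c^\infty(0,1)$ with $|u_j|_f\le2^{-j}$ and $\int u_j\phi\to b$. Then $G(u_j)\to0$ a.s., and $|\int u_jX|\le2^{-j}\|X\|_1\to0$ a.s.\ by Lemma \ref{l:U}. Hence
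\[-\int_0^1u_j'X\,dt=\int_0^1u_j(L+\alpha X)\,dt+G(u_j)\to b^T\mu\quad\text{a.s.}\]
Proposition \ref{prop:lik} and Lemma \ref{l:U} hold for every periodic $L$. When the likelihood is maximised over $(L^\circ+V_0)\times\R$, Proposition \ref{prop:ml} therefore holds with $L-L^\circ$ and $\tilde L_n-L^\circ$ in place of $L$ and $\tilde L_n$. The proofs of the two theorems are unchanged.
\end{proof}

\begin{remark}
Let $L$ be any periodic function of bounded variation on a period. Let $\phi$ be the real Fourier basis up to degree $l_n=\lceil n^{1/(1-K)}\rceil$, and let $\mu_n$ consist of the Fourier coefficients of $L$. As $|c_k(L)|\lesssim1/|k|$, we have $\cJ_n(L-\mu_n^T\phi)\lesssim nl_n^{2K-2}\le1/n$, so Theorem \ref{th:ml}(2) applies. The limit law of $\tilde\alpha_n$ is thus the one that is optimal for known $L$. Each Fourier coefficient of a fixed order $k\ge1$ is estimated at rate $\sqrt n$ with asymptotic variance $f(2\pi k)$.
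\end{remark}

\begin{remark}
The rate in Corollary \ref{cor:comp}(1), though in general not the constant, can be reached without knowing $f$. Apply least squares in the enlarged space $V+\R1$. By Theorem \ref{th:ls}, $L-c_0(L)$ is then estimated at rate $\sqrt n$, and this function determines $\mu$ linearly when $1\notin V$.
\end{remark}

\section{Appendix}
The first result is a quantitative form of the familiar fact that Sobolev spaces of order $|s|<\frac12$ admit multipliers with a jump.

\begin{proposition}\label{prop:mod}
Let $|s|<\frac12$ and $\langle k\rangle=1+|k|$. For $\psi\in L^2([0,1])$ and $|x|\le\pi$ put $d_k(x)=\int_0^1\psi(t)e^{-i(x+2\pi k)t}dt$. Then
\[\sum_{k\in\Z}\langle k\rangle^{2s}|d_k(x)-d_k(0)|^2\le C_sx^2\sum_{k\in\Z}\langle k\rangle^{2s}|d_k(0)|^2.\]
\end{proposition}
\begin{proof}
Let $t_l$ be the Fourier coefficients of $t\mapsto e^{-ixt}-1$ on $[0,1]$, so that $d_k(x)-d_k(0)=\sum_jt_{k-j}d_j(0)$. We must show that the matrix $(\langle k\rangle^st_{k-j}\langle j\rangle^{-s})$ has norm $O(|x|)$ on $\ell^2(\Z)$. By Parseval's identity $(t_{k-j})$ has norm at most $|x|$, so it suffices to bound the difference of the two matrices.

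For $l\ne0$ we have $|t_l|=|1-e^{-ix}|/|x+2\pi l|\le|x|/(\pi|l|)$. Let $a$ be the larger and $b$ the smaller of $\langle k\rangle$ and $\langle j\rangle$. The entry $(k,j)$ of the difference vanishes if $a=b$. Otherwise, since $|k-j|\ge a-b$, it is at most
\[|x|\,\frac{(a/b)^{|s|}-1}{a-b}\lesssim|x|\,a^{|s|-1}b^{-|s|}\]
in modulus. For the last bound use the mean value theorem if $a\le2b$, and $a-b\ge a/2$ otherwise. The symmetric kernel $a^{|s|-1}b^{-|s|}$ is bounded on $\ell^2(\Z)$ by Schur's test with weights $\langle j\rangle^{-1/2}$, because $|s|<\frac12$ gives
\[\langle k\rangle^{|s|-1}\sum_{|j|\le|k|}\langle j\rangle^{-|s|-1/2}+\langle k\rangle^{-|s|}\sum_{|j|>|k|}\langle j\rangle^{|s|-3/2}\lesssim\langle k\rangle^{-1/2}.\qedhere\]
\end{proof}

The second result is a version of the Szeg\H o--Krein formula. We give the classical argument; the facts about Hardy spaces can be found in \cite[Chapter 2]{DM}.

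\begin{proposition}\label{prop:sz}
The functional $u\mapsto\int u(t)e^{\alpha t}dt$ on $C_c^\infty(-\infty,0)$ extends to a bounded functional on $\HH_{(-\infty,0)}$ with squared norm $1/(2\alpha\fg)$.
\end{proposition}
\begin{proof}
Complexification does not change the norm of a real functional, so we allow complex $u$. Let $\mathbb H^2$ be the Hardy space of the upper half-plane, with squared norm $\frac1{2\pi}\int_\R|\cdot|^2$. Since $\log f\in L^1(\pi_\alpha)$, there is an outer function $D$ with $|D|^2=f$ on $\R$, and $|D(i\alpha)|^2=\fg$.

Let $q(t)=e^{\alpha t}\one_{(-\infty,0)}(t)$. It lies in $\HH_{(-\infty,0)}$, being the limit of $q\one_{(-n,0)}=q-e^{-\alpha n}\tau_{-n}q$. The function $D(z)\widehat q(z)=D(z)/(\alpha-iz)$ is outer and square integrable on $\R$, so it belongs to $\mathbb H^2$. For $u\in C_c^\infty(-\infty,0)$, the function $(\alpha-iz)\widehat u(z)$ is bounded and analytic in the upper half-plane, so $D\widehat u\in\mathbb H^2$ as well.

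Thus $u\mapsto D\widehat u$ is an isometry of $\HH_{(-\infty,0)}$ into $\mathbb H^2$. Its range is closed, is invariant under multiplication by $e^{izt}$ for $t\ge0$, and contains an outer function. By the Beurling--Lax theorem the range is all of $\mathbb H^2$. Finally,
\[\int u(t)e^{\alpha t}dt=\widehat u(i\alpha)=\frac{(D\widehat u)(i\alpha)}{D(i\alpha)},\]
and evaluation at $i\alpha$ has squared norm $1/(2\alpha)$ on $\mathbb H^2$.
\end{proof}

\end{document}
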